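# A SHARP LIMIT ON SEQUENTIAL ALGORITHMS FOR CHANCE-CONSTRAINED PROBLEMS WITH WELL-CONDITIONED CONVEX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching bounds are presented for the solution quality that can be guaranteed by methods that learn a chance-constrained problem from function and derivative evaluations and solve all subproblems exactly. A fraction $p$ of $N$ scenario constraints must hold, a point satisfying all of them is given, and each problem function is convex, with Hessian between a known matrix and $\kappa$ times that matrix. For each fixed integer $j\ge1$, polynomially many evaluations suffice to satisfy a fraction $p^j$ of the scenarios and to capture, up to any fixed tolerance, the share $\min\{1,j/\kappa\}$ of the optimal improvement over the given point. For rational $p$, guaranteeing a larger share at any fixed reliability above $p^{j+1}$ takes exponentially many evaluations, even with known affine joint constraints. In particular, for every $\kappa\in(1,2]$, approaching the globally optimal cost forces the reliability down from $p$ to $p^2$ in the worst case. For affine constraints, a strongly convex objective, and suitable parameters, the first step of the method of Curtis, Wächter, and Zavala already attains the best share at reliability $p$.

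**Key words.** chance constraints, cardinality constraints, oracle complexity, bicriteria approximation, sequential quadratic optimization

**AMS subject classifications.** 90C15, 90C26, 90C60

## 1. Introduction.

This paper concerns the quality of the solutions to a chance-constrained problem that can be obtained from Taylor models of its functions. With equally likely scenarios indexed by $\mathcal I:=\{1,\dots,N\}$, such a problem has the form

$$
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad |\{i\in\mathcal I: c_i(x)\le0\}|\ge M, \tag{P}
$$

where $X\subseteq\mathbb R^n$, each $c_i$ has $m$ components, and $0<M<N$. The *reliability* of a point is the fraction of the scenario constraints that it satisfies. Thus (P) asks for reliability $p:=M/N$, or risk level $\alpha:=1-p$.

Curtis, Wächter, and Zavala [7] proposed a trust region penalty method for (P), which we call the CWZ method. Its subproblems retain the cardinality constraint and are solved globally, so a single step can compare all selections of $M$ scenarios. They prove that limit points are stationary for their penalty function. They also observe [7, §4.2] that the method can minimize that function globally when the data are linear, and argue that it escapes poor local minimizers unless the data are highly nonlinear. In their cash flow experiments, they start at the *robust* solution, which enforces every scenario, and measure the improvement over it.

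This suggests two questions. If combinatorial subproblems can be solved exactly and free of charge, what share of the possible improvement over the robust solution can any method guarantee? And how much reliability must it give up to obtain all of that improvement?

We answer both when a point satisfying every scenario is given, $X$ is compact and convex, and each scalar problem function $g$ satisfies $A_g\preceq\nabla^2g\preceq\kappa A_g$ on $X$ for a known matrix $A_g\succeq0$. These matrices may be singular and unrelated to one another. The number $\kappa$ thus measures the departure from convex quadratic data. For rational $p$, the supremum of the shares in $[0,1]$ that can be guaranteed at reliability $q\in(0,p]$ with polynomially many evaluations is

$$
\min\left\{1,\ \frac1\kappa\left\lfloor\frac{\log q}{\log p}\right\rfloor\right\}. \tag{1}
$$

Exceeding this share takes exponentially many evaluations, even with randomization and derivatives of all orders.

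For example, let $p=0.95$ and $\kappa=3/2$. One evaluation secures two thirds of the optimal improvement at reliability $0.95$. Lowering the required reliability to $0.903$ gains nothing in the worst case. At $0.9025$, a share arbitrarily close to one becomes available.

Most methods for nonlinear instances of (P) are based on smoothing or difference-of-convex models and come with stationarity or consistency guarantees [6, 12, 18]. Convex approximations are compared in [11]. Bicriteria guarantees are known for covering problems [20], and exact integer programming methods exist for polyhedral scenarios [15]. Evaluation complexity with unlimited computation has been studied for mixed-integer convex problems [5]. We know of no earlier determination of a trade-off such as (1).

The closest results concern sparse optimization, which corresponds to the scenario constraints $x_i=0$. There, shares of order $1/\kappa$ are obtained in [8]. The optimal value can be approached after enlarging the support by any factor above $2\kappa-1$ [14]; see also [4]. Factors $O(\kappa^{1-\gamma})$ with fixed $\gamma>0$ are computationally hard under a small-set expansion hypothesis [13]. Those works address running time and use restricted condition numbers, so our results do not subsume them. Problem (P) differs in two ways. First, its constraints are themselves unknown nonlinear functions, each with its own geometry, and they must be satisfied exactly. Second, the loss for sparse problems vanishes as $\kappa\downarrow1$, whereas the loss from $p$ to $p^2$ in (1) does not.

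Our proofs draw on several known ideas. Averaging sampled points is Maurey's empirical method [19]. Lemma 5 is a relative of the weak net theorems in [1, 2], and its proof uses a counting argument of Erdős [9]. Hiding a perturbation from a sequence of queries is classical [16, 17]. The lists in §5.1 follow the distance amplification construction for codes in [3].

Formula (1) is a statement about information. The method that attains it has a polynomial evaluation count of large degree, and we make no claim about its running time. We therefore also give a simple sequential method for the case in which all $A_g$ are multiples of one matrix. It attains the share $(1-\tau)\min\{1,j/\kappa\}$ at reliability $1-j\alpha$ in $O(j^2/\tau^2)$ iterations, independently of $n$, $m$, and $N$.

In §2 we introduce the models and their averaging properties. The two algorithms are described in §3 and analyzed in §4. The lower bound is proved in §5, and §6 contains closing remarks.

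## 2. Quadratic Model Framework.

Let $\mathcal G$ be the family of the $G:=mN+1$ scalar functions consisting of $f$ and the components of all $c_i$. Let $\mathfrak S_M$ be the set of $M$-element subsets of $\mathcal I$, called scenario selections, and write $[k]:=\{1,\dots,k\}$. We place the given point at the origin.

**Assumption 1.** *The set $X$ is compact and convex, $0\in X$, and $c_i(0)\le0$ for all $i\in\mathcal I$. Each $g\in\mathcal G$ is twice continuously differentiable near $X$. There are a scalar $\kappa\ge1$ and symmetric matrices $A_g\succeq0$ such that*
$$A_g\preceq\nabla^2g(x)\preceq\kappa A_g\quad\text{for all }x\in X\text{ and }g\in\mathcal G.$$

This assumption is in force throughout. Proposition 3 and §5 also allow $X=\mathbb R^n$, with $f$ strongly convex.

A method knows $X$, $M$, $N$, $\kappa$, and the matrices $A_g$. An *evaluation* at $z$ returns the value and gradient of every $g\in\mathcal G$ at $z$. All other computation is free.

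Let $x_*$ be a global minimizer of (P), and let $\Delta:=f(0)-f(x_*)\ge0$ be the optimal improvement. We call $x\in X$ a *$(q,\theta)$-solution* if its reliability is at least $q$ and
$$f(0)-f(x)\ge\theta\Delta.$$
The benchmark $\Delta$ always refers to reliability $p$.

Write $\|y\|_g^2:=y^TA_gy$. An evaluation at $z\in X$ provides the models
$$
\begin{aligned}
g_z^-(y)&:=g(z)+\nabla g(z)^T(y-z)+\tfrac12\|y-z\|_g^2,\\
g_z^+(y)&:=g(z)+\nabla g(z)^T(y-z)+\tfrac\kappa2\|y-z\|_g^2.
\end{aligned}
$$
By Taylor's theorem, $g_z^-\le g\le g_z^+$ on $X$. Models of $c_i$ are formed componentwise.

Our algorithms average points that are acceptable to the lower models in order to obtain a point that is acceptable to the upper models. Fix an integer $j\ge1$ and a weight $w\in(0,1/j]$. For $\mathbf y=(y_1,\dots,y_j)\in X^j$, define
$$
x(\mathbf y):=w\sum_{l=1}^jy_l\in X,\qquad
E_g(\mathbf y,z):=(\kappa-1)\|x(\mathbf y)-z\|_g^2+\|x(\mathbf y)\|_g^2-w\sum_{l=1}^j\|y_l\|_g^2 .
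$$
We say that $z$ *serves* $\mathbf y$ for $g$ if $E_g(\mathbf y,z)\le0$. This condition can be checked without an evaluation.

**Lemma 2.** *For all $g\in\mathcal G$, $\mathbf y\in X^j$, and $z\in X$,*
$$
g_z^+(x(\mathbf y))\le(1-jw)\,g(0)+w\sum_{l=1}^jg_z^-(y_l)+\tfrac12E_g(\mathbf y,z).
$$

*Proof.* Write $g_z^-=a+\frac12\|\cdot\|_g^2$. The function $a$ is affine, and $a(0)=g_z^-(0)\le g(0)$. With $x=x(\mathbf y)$,
$$
g_z^+(x)=a(x)+\tfrac12\|x\|_g^2+\tfrac{\kappa-1}2\|x-z\|_g^2,
\qquad
a(x)=(1-jw)a(0)+w\sum_la(y_l).
$$
Substituting $a(y_l)=g_z^-(y_l)-\frac12\|y_l\|_g^2$ gives the result. ∎

For $j=1$ and $w=1/\kappa$, one has $E_g(y,0)=0$. Hence
$$
g(y/\kappa)\le g_0^+(y/\kappa)\le(1-1/\kappa)\,g(0)+g_0^-(y)/\kappa\quad\text{for all }y\in X. \tag{2}
$$
Suppose $y$ solves (P) with every $g$ replaced by $g_0^-$. Then $f_0^-(y)\le f(x_*)$, and (2) shows that $y/\kappa$ is a $(p,1/\kappa)$-solution. One evaluation therefore secures the share $1/\kappa$.

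The CWZ method has the same guarantee for affine constraints. It uses the penalty function
$$
\phi(x):=\rho f(x)+V(x),\qquad V(x):=\min_{\mathcal S\in\mathfrak S_M}\sum_{i\in\mathcal S}\|[c_i(x)]_+\|_1 .
$$
Its model linearizes $f$ and the $c_i$ in this expression and adds a term $\frac12d^TH_kd$. A global minimizer of the model in a trust region is accepted if the ratio of actual to predicted reduction is at least a constant $\mu>0$.

**Proposition 3.** *Suppose that $X=\mathbb R^n$, the $c_i$ are affine, $A_f\succ0$, and $\Delta>0$. Start the CWZ method at $x_0=0$ with $\mu\le1$. In its first iteration, use all scenario selections, $H_0=\rho\kappa A_f$, and an $\ell_\infty$ trust region of radius $\delta_0\ge\|x_*\|_\infty/\kappa$. Then, for all sufficiently small $\rho>0$, the iterate $x_1$ is a $(p,1/\kappa)$-solution.*

*Proof.* The first model is $\rho f_0^++V$. It majorizes $\phi$ and equals $\phi$ at $0$. The point $x_*/\kappa$ is feasible and lies in the trust region. By (2), its model value is at most $\rho(f(0)-\Delta/\kappa)$. The predicted reduction is therefore positive and the ratio is at least one. The step is accepted, and
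$$\rho f(x_1)\le\phi(x_1)\le\rho(f(0)-\Delta/\kappa).$$

For each $\mathcal S\in\mathfrak S_M$, consider minimizing $f_0^+$ over the trust region subject to $c_i\le0$ for $i\in\mathcal S$. This is a feasible convex quadratic program, so these constraints have a multiplier vector $\lambda_{\mathcal S}$. If $\rho\|\lambda_{\mathcal S}\|_\infty<1$, then every minimizer of the corresponding $\ell_1$ penalty function over the trust region satisfies them. There are finitely many selections, and $x_1$ is such a minimizer for one of them. Thus $x_1$ is feasible for small $\rho$. ∎

For $j\ge2$, the origin need not serve every tuple, and different functions may require different points $z$. We show that a short list of points serves nearly all tuples. For an integer $D\ge1$, set
$$
\kappa_D:=1+(\kappa-1)(1+1/D)^2,\qquad w:=\min\{1/j,\,1/\kappa_D\},\qquad K:=(D+1)^j. \tag{3}
$$
The next two lemmas use this weight.

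**Lemma 4.** *Let $y_{l,a}\in X$ for $l\in[j]$ and $a\in\{0,\dots,D\}$. For $t\in\{0,\dots,D\}^j$, let*
$$
\mathbf y^t:=(y_{1,t_1},\dots,y_{j,t_j}),\qquad z^t:=\frac wD\sum_{l=1}^j\sum_{a\ne t_l}y_{l,a}\in X .
$$
*For every $g\in\mathcal G$, there is a $t$ such that $z^t$ serves $\mathbf y^t$ for $g$.*

*Proof.* Choose $t$ uniformly at random. Let $\bar y_l$ be the mean of $y_{l,0},\dots,y_{l,D}$, and let $U:=\sum_l\mathbb E\|y_{l,t_l}-\bar y_l\|_g^2$. We have
$$x(\mathbf y^t)-z^t=(1+1/D)\,w\sum_l(y_{l,t_l}-\bar y_l),$$
and the summands are independent with mean zero. Consequently,
$$
\begin{aligned}
\mathbb E\,E_g(\mathbf y^t,z^t)&=w^2\kappa_DU+w^2\Big\|\sum_l\bar y_l\Big\|_g^2-wU-w\sum_l\|\bar y_l\|_g^2\\
&\le w(w\kappa_D-1)U+w(wj-1)\sum_l\|\bar y_l\|_g^2\ \le\ 0 .
\end{aligned}
$$
Some $t$ therefore has $E_g(\mathbf y^t,z^t)\le0$. ∎

**Lemma 5.** *Let $\pi$ be a Borel probability measure on $X$, let $g\in\mathcal G$, and let $\delta\in(0,1)$. There is a set $Z_g\subseteq X$ with $|Z_g|\le K\delta^{-K}$ such that the tuples not served for $g$ by any point of $Z_g$ have $\pi^j$-measure less than $\delta$.*

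*Proof.* Let $\mathcal E\subseteq X^j$ be a Borel set with $\pi^j(\mathcal E)\ge\delta$. We claim that one point serves a subset of $\mathcal E$ of measure at least $\delta^K/K$.

Draw the points $y_{l,a}$ of Lemma 4 independently from $\pi$. For $0\le r\le j$, let $P_r$ be the probability that $\mathbf y^t\in\mathcal E$ for all $t$ with $t_{r+1}=\dots=t_j=0$. Then $P_0\ge\delta$. For $r\ge1$, condition on all $y_{l,a}$ with $l\ne r$. The event defining $P_r$ is an intersection of $D+1$ conditionally independent events, one for each value of $t_r$. They have the same conditional probability, whose expectation is $P_{r-1}$. Jensen's inequality gives $P_r\ge P_{r-1}^{D+1}$, so $P_j\ge\delta^K$.

By Lemma 4, with probability at least $\delta^K$ there is a $t$ such that $\mathbf y^t\in\mathcal E$ and $z^t$ serves $\mathbf y^t$. For some fixed $t$, this happens with probability at least $\delta^K/K$. The tuple $\mathbf y^t$ has law $\pi^j$ and is independent of $z^t$. Fubini's theorem now proves the claim.

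Apply the claim repeatedly to the set of tuples not yet served, as long as it has measure at least $\delta$. There can be at most $K\delta^{-K}$ repetitions. ∎

## 3. Algorithm Description.

Both algorithms take an integer $j\ge1$ and a tolerance $\tau\in(0,1)$.

The first keeps track of the pairs $(\mathcal S,y)$ that might still be substantially better than the best point certified so far. Let $D$ be the least positive integer for which the weight in (3) satisfies
$$
\theta:=jw\ge(1-\tau/2)\min\{1,j/\kappa\}. \tag{4}
$$
Such a $D$ exists because $\kappa_D\to\kappa$. Put $M':=\lceil p^jN\rceil$.

For a finite set $Z\subseteq X$ of evaluated points with $0\in Z$, define
$$g_Z^-:=\max_{z\in Z}g_z^-\quad\text{and}\quad g_Z^+:=\min_{z\in Z}g_z^+.$$
The *certified improvement* is
$$
\Gamma(Z):=\max\big\{f(0)-f_Z^+(x):\ x\in X,\ |\{i:(c_i)_Z^+(x)\le0\}|\ge M'\big\}. \tag{5}
$$
The feasible set in (5) is compact and contains $0$. The set of *candidates* is
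$$
\mathcal V(Z):=\big\{(\mathcal S,y)\in\mathfrak S_M\times X:\ (c_i)_Z^-(y)\le0\ \ \forall i\in\mathcal S,\ \ \theta\,(f(0)-f_Z^-(y))>\Gamma(Z)\big\}.
$$
As $Z$ grows, $\Gamma(Z)$ cannot decrease and $\mathcal V(Z)$ cannot grow.

To measure the candidates, define
$$
W_{\mathcal S}:=\{y\in X:\ f_0^-(y)\le f(0),\ \ (c_i)_0^-(y)\le0\ \ \forall i\in\mathcal S\}.
$$
This set is compact, convex, and contains $0$. Let $\nu$ be the law of $(\mathcal S,y)$ when $\mathcal S$ is uniform on $\mathfrak S_M$ and $y$ is uniform on $W_{\mathcal S}$ relative to its affine hull. This law is known after the evaluation at $0$.

> **Algorithm 1** (Candidate elimination)
>
> 1. Evaluate at $0$ and set $Z\leftarrow\{0\}$.
> 2. While $\nu(\mathcal V(Z))\ge\nu_{\min}:=2^{-N}(\tau/(2\kappa))^n$:
>    - Let $\pi$ be the $y$-marginal of $\nu$ conditioned on $\mathcal V(Z)$.
>    - For each $g\in\mathcal G$, choose $Z_g$ as in Lemma 5 with $\delta=1/(2GN^j)$.
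>    - Evaluate at all points of $\bigcup_gZ_g$ and add them to $Z$.
> 3. Return a maximizer in (5).

The second algorithm applies when $A_g=\lambda_gA$ for one matrix $A\succeq0$ and scalars $\lambda_g\ge0$. This includes all instances with affine constraints. Write $\langle x,y\rangle_A:=x^TAy$, with associated seminorm $\|\cdot\|_A$.

The case $j=1$ is settled by (2), so let $j\ge2$. Replacing $\kappa$ by $\max\{\kappa,j\}$ preserves both Assumption 1 and the value of $\min\{1,j/\kappa\}$. For this algorithm we may therefore assume $\kappa\ge j$. Its parameters are
$$
w:=\frac{1-\tau}\kappa,\qquad \sigma:=\frac{\kappa w(j-1)}{\kappa-1}\in[0,1],\qquad\eta:=\frac\tau{2j},\qquad\bar r:=\max_{y\in X}\|y\|_A^2 .
$$
We introduce a scalar variable $r$ and the lifted models
$$\hat g_z(y,r):=g_z^-(y)+\tfrac12\lambda_g(r-\|y\|_A^2),$$
which are affine in $(y,r)$. Given a center $u\in X$, the point $z=\sigma u$, and earlier solutions $(y_a,r_a)$ for $a<l$, the $l$th subproblem is
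$$
\begin{aligned}
F_l:=\min_{y\in X,\ r}\quad&\hat f_z(y,r)\\
\text{s.t.}\quad&|\{i:(\hat c_i)_z(y,r)\le0\}|\ge M,\qquad\|y\|_A^2\le r\le\bar r,\\
&\sum_{a<l}\langle y-u,\,y_a-u\rangle_A\le\eta\sum_{a<l}(r+r_a).
\end{aligned} \tag{6}
$$
As in the CWZ subproblem, the scenario constraints are linear. The last inequality, which is also linear, prevents the $j$ solutions from all lying in the same direction from $u$.

> **Algorithm 2** (Sequential averaging)
>
> Set $u_0\leftarrow0$. For $k=0,\dots,\lceil5/\eta^2\rceil-1$:
>
> 1. Evaluate at $z=\sigma u_k$.
> 2. For $l=1,\dots,j$, solve (6) with $u=u_k$ to obtain $(y_l,r_l)$. If (6) is infeasible, set $F_l\leftarrow\infty$ and leave this inner loop.
> 3. If all $j$ subproblems were feasible, record $x_k:=w\sum_ly_l$ and evaluate $f(x_k)$.
> 4. Among the indices $l\ge2$ reached in step 2, choose $l_*$ with the largest $F_l$. Let $\bar y$ be the mean of $y_1,\dots,y_{l_*-1}$, and set $u_{k+1}\leftarrow u_k+(\eta/5)(\bar y-u_k)$.
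>
> Return a recorded point with the least objective value.

The first subproblem is always feasible, since it admits $(x_*,\|x_*\|_A^2)$. Hence step 4 is well defined. All centers and evaluated points lie in $X$.

## 4. Analysis.

### 4.1. The general case.

We first state the guarantee for Algorithm 1.

**Theorem 6.** *Under Assumption 1, Algorithm 1 returns a $\big(p^j,\,(1-\tau)\min\{1,j/\kappa\}\big)$-solution after at most*
$$
1+KG\,(2GN^j)^K\Big(1+2jN^j\big(N+n\log(2\kappa/\tau)\big)\Big)
$$
*evaluations. The integer $K$ depends only on $(\kappa,j,\tau)$. If $j>\kappa$, it is bounded independently of $\tau$.*

The proof rests on two lemmas. The first justifies the stopping test.

**Lemma 7.** *If $\nu(\mathcal V(Z))<\nu_{\min}$, then $\Gamma(Z)\ge(1-\tau/2)\theta\Delta$.*

*Proof.* Let $\mathcal S_*\in\mathfrak S_M$ be a selection satisfied by $x_*$, and put $W:=W_{\mathcal S_*}$. Both $0$ and $x_*$ lie in $W$. Thus
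$$W':=(1-\tau/2)\,x_*+\frac{\tau}{2\kappa}\,W$$
is contained in $W$, and its relative volume is at least $(\tau/(2\kappa))^n$. Since $|\mathfrak S_M|\le2^N$, it follows that $\nu(\{\mathcal S_*\}\times W')\ge\nu_{\min}$.

For $v\in W$, inequality (2) shows that $v/\kappa$ satisfies the constraints in $\mathcal S_*$ and that $f(v/\kappa)\le f(0)$. By convexity, every $y\in W'$ satisfies these constraints and has $f(0)-f(y)\ge(1-\tau/2)\Delta$. The lower models underestimate the functions. Hence $\Gamma(Z)<(1-\tau/2)\theta\Delta$ would imply $\{\mathcal S_*\}\times W'\subseteq\mathcal V(Z)$, contrary to the hypothesis. ∎

The second lemma shows that each iteration removes a definite fraction of the candidates, whatever the evaluations reveal.

**Lemma 8.** *If an iteration of Algorithm 1 replaces $Z$ by $Z'$, then*
$$\nu(\mathcal V(Z'))\le\exp\big(-1/(2jN^j)\big)\,\nu(\mathcal V(Z)).$$

*Proof.* Draw $(\mathcal S_1,y_1),\dots,(\mathcal S_j,y_j)$ independently from $\nu$ conditioned on $\mathcal V(Z)$, and let $J:=\bigcap_l\mathcal S_l$. By convexity,
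$$\mathbb E|J|=\sum_{i\in\mathcal I}\mathbb P[i\in\mathcal S_1]^j\ge Np^j .$$
The numbers $M'-1<Np^j$ are both integer multiples of $N^{1-j}$, so they differ by at least $N^{1-j}$. Since
$$\mathbb E|J|\le M'-1+N\,\mathbb P[|J|\ge M'],$$
we obtain $\mathbb P[|J|\ge M']\ge N^{-j}$.

By the choice of the sets $Z_g$ and a union bound, the following event has probability at least $N^{-j}/2$: we have $|J|\ge M'$, and for every $g\in\mathcal G$ some point of $Z'$ serves $\mathbf y=(y_1,\dots,y_j)$ for $g$. On this event, Lemma 2 gives, with $x=x(\mathbf y)$,
$$g_{Z'}^+(x)\le(1-\theta)g(0)+w\sum_lg_{Z'}^-(y_l)\quad\text{for all }g\in\mathcal G .$$

Suppose that, on this event, all $j$ pairs belonged to $\mathcal V(Z')$. Then $(c_i)_{Z'}^+(x)\le0$ for every $i\in J$, so $x$ would be feasible in (5) for $Z'$. Moreover,
$$f(0)-f_{Z'}^+(x)\ge w\sum_l\big(f(0)-f_{Z'}^-(y_l)\big)>\Gamma(Z'),$$
which contradicts (5). Thus at least one pair is outside $\mathcal V(Z')$ on this event, and
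$$\left(\frac{\nu(\mathcal V(Z'))}{\nu(\mathcal V(Z))}\right)^j\le1-\frac1{2N^j}.$$
Taking $j$th roots proves the lemma. ∎

*Proof of Theorem 6.* By Lemma 8, there are at most $1+2jN^j\log(1/\nu_{\min})$ iterations. By Lemma 5, each uses at most $GK(2GN^j)^K$ evaluations. This gives the stated count.

The upper models overestimate the functions. Hence the returned point satisfies at least $M'$ scenario constraints and improves on $f(0)$ by at least $\Gamma(Z)$. Lemma 7 and (4) give the stated share. Finally, if $j>\kappa$, then any $D$ with $\kappa_D\le j$ satisfies (4) for every $\tau$. ∎

### 4.2. Proportional curvature matrices.

Algorithm 2 has a slightly weaker reliability guarantee and a dimension-free evaluation count.

**Theorem 9.** *Suppose that Assumption 1 holds with $A_g=\lambda_gA$ for all $g\in\mathcal G$, and let $j\ge2$. Algorithm 2 returns a $\big(1-j\alpha,\,(1-\tau)\min\{1,j/\kappa\}\big)$-solution. It performs $\lceil20j^2/\tau^2\rceil$ iterations, each with at most two evaluations and $j$ subproblems.*

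We first examine the recorded points, and then show that a good one is found.

**Lemma 10.** *Every recorded point $x_k$ has reliability at least $1-j\alpha$ and satisfies $f(x_k)\le(1-jw)f(0)+w\sum_lF_l$.*

*Proof.* Write $u=u_k$ and $Y=\sum_ly_l$. Summing the last constraint of (6) over $l$ and doubling gives
$$
\|Y\|_A^2-\sum_l\|y_l\|_A^2-2(j-1)\langle Y,u\rangle_A+j(j-1)\|u\|_A^2\le2\eta(j-1)\sum_lr_l\le\tau\sum_lr_l .
$$
We have $(\kappa-1)\sigma=\kappa w(j-1)$, and $\sigma/w\le j$ because $j\le\kappa$. Therefore, with $z=\sigma u$,
$$
\begin{aligned}
(\kappa-1)\|x_k-z\|_A^2+\|x_k\|_A^2
&=\kappa w^2\Big(\|Y\|_A^2-2(j-1)\langle Y,u\rangle_A+(j-1)\frac\sigma w\|u\|_A^2\Big)\\
&\le\kappa w^2(1+\tau)\sum_lr_l\ \le\ w\sum_lr_l .
\end{aligned}
$$
Thus $E_g(\mathbf y,z)\le\lambda_gw\sum_l(r_l-\|y_l\|_A^2)$, and Lemma 2 yields
$$g(x_k)\le(1-jw)g(0)+w\sum_l\hat g_z(y_l,r_l)\quad\text{for all }g\in\mathcal G .$$
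For $g=f$, this is the asserted bound. It also shows that $x_k$ satisfies each scenario whose model constraint holds at all $j$ subproblem solutions. At most $j(N-M)$ scenarios lack this property. ∎

**Lemma 11.** *In some iteration, all $j$ subproblems are feasible and $\max_lF_l\le f(x_*)$.*

*Proof.* Suppose not. Since $F_1\le f(x_*)$, we then have $F_{l_*}>f(x_*)$ in every iteration. The pair $(x_*,\|x_*\|_A^2)$ must therefore violate the last constraint of subproblem $l_*$. Divide that inequality by $l_*-1$, and use $r_a\ge\|y_a\|_A^2$ and convexity, to get
$$\langle x_*-u_k,\,\bar y-u_k\rangle_A>\eta\big(\|x_*\|_A^2+\|\bar y\|_A^2\big).$$

Assume inductively that $\|x_*-u_k\|_A\le\|x_*\|_A$, which holds for $k=0$. Then
$$\|\bar y-u_k\|_A^2\le(\|\bar y\|_A+2\|x_*\|_A)^2\le5\big(\|x_*\|_A^2+\|\bar y\|_A^2\big).$$
It follows that
$$
\begin{aligned}
\|x_*-u_{k+1}\|_A^2&=\|x_*-u_k\|_A^2-\tfrac{2\eta}5\langle x_*-u_k,\bar y-u_k\rangle_A+\tfrac{\eta^2}{25}\|\bar y-u_k\|_A^2\\
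&<\|x_*-u_k\|_A^2-\tfrac{\eta^2}5\|x_*\|_A^2 .
\end{aligned}
$$
This continues the induction. After $\lceil5/\eta^2\rceil$ iterations the squared seminorm would be negative, a contradiction. ∎

*Proof of Theorem 9.* By Lemmas 10 and 11, some recorded point has objective value at most $f(0)-jw\Delta$. Every recorded point has the required reliability, and $jw=(1-\tau)\min\{1,j/\kappa\}$. ∎

## 5. A Worst-Case Example.

We now show that Theorem 6 cannot be improved. The constraints in our example are affine and known to the method. An evaluation may be made anywhere in $\mathbb R^n$ and may return derivatives of every order. Auxiliary notation in this section is independent of §§3–4, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 12.** *Fix $\kappa>1$, a rational $p\in(0,1)$, an integer $j\ge1$, a level $q\in(p^{j+1},1]$, and $\tau>0$. There are integers $m,N_0$ and a constant $C>0$ with the following property. For every positive multiple $N$ of $N_0$, there is a finite family of instances of (P), with $M=pN$, $n\le2N$, and $X=[-1,1]^n$, such that:*

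*(i) all instances have the same affine constraint functions $c_i:\mathbb R^n\to\mathbb R^m$;*

*(ii) every objective is $C^\infty$ and satisfies $I\preceq\nabla^2f\preceq\kappa I$ on $\mathbb R^n$;*

*(iii) the origin is the unique minimizer when all $N$ constraints are enforced;*

*(iv) on a uniformly random member of the family, any randomized method using at most $T$ evaluations returns a $(q,\,j/\kappa+\tau)$-solution with probability at most $(T+1)e^{-N/C}$.*

*The same holds with $X=\mathbb R^n$.*

The constraints will admit exponentially many special points, indexed by words of length $B$. Each has $B$ positive entries among the variables that can lower the cost. At reliability $q$, a point can have only about $jB$ such entries. The objective will have curvature close to $\kappa$, except along the direction of one hidden word, where its curvature is close to $1$.

Fix $\zeta\in(0,1/(3\kappa))$ so small that
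$$
\frac{(j+\zeta)(1+\zeta)}{\kappa(1-3\kappa\zeta)}<\frac j\kappa+\tau. \tag{7}
$$
The following perturbation will be used to lower the curvature.

**Lemma 13.** *There is $R\ge2$, depending only on $\zeta$, such that for every $n$ and every unit vector $e\in\mathbb R^n$ there is a $C^\infty$ function $\omega_e$ with the following properties:*

*(a) $-\zeta I\preceq\nabla^2\omega_e\preceq I$ on $\mathbb R^n$;*

*(b) $\omega_e$ vanishes outside the closed set $\Omega_e:=\{x:e^Tx\ge\zeta/4,\ \|x\|\le R\}$;*

*(c) $\omega_e(x)\ge\frac12-\zeta$ whenever $e^Tx=1$ and $\|x\|^2\le2$.*

*Proof.* Choose a smooth $\psi:\mathbb R\to[-\zeta/2,\,1-\zeta/2]$ with compact support in $(\zeta/4,\infty)$ that is nonnegative on $(-\infty,1]$, equals $1-\zeta/2$ on $[\zeta/2,1]$, and has integral zero. A long negative part to the right of $1$ achieves the last requirement.

Let $h''=\psi$, with $h=0$ on $(-\infty,\zeta/4]$. Then $h'$ has compact support, so $h$ and $h'$ are bounded. Also,
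$$h(1)\ge\tfrac12(1-\zeta/2)^3\ge\tfrac12-\zeta.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$, and equal to $0$ on $[1,\infty)$. Define
$$\omega_e(x):=h(e^Tx)\,\chi(\|x\|^2/R^2).$$
Properties (b) and (c) are immediate. The gradient and Hessian of the second factor have norms $O(1/R)$ and $O(1/R^2)$, uniformly in $x$ and $n$. Thus, for large $R$, the Hessian of $\omega_e$ differs from $\chi(\|x\|^2/R^2)\psi(e^Tx)\,ee^T$ by at most $\zeta/2$ in operator norm. This proves (a). ∎

### 5.1. The constraints.

Choose an integer $Q\ge64R^2/\zeta^2$ such that $pQ$ is an integer. Set
$$
\delta:=q-p^{j+1},\qquad L:=1+\left\lceil\frac{2Q}{\delta\zeta}\right\rceil,\qquad N_0:=\binom{Q^L}{pQ^L},
$$
and write $N=BN_0$. We use $B$ blocks of variables, linked by lists with the following property.

**Lemma 14.** *There are lists $\ell_b=(\ell_b(1),\dots,\ell_b(L))\in[B]^L$, one for each $b\in[B]$, with $\ell_b(1)=b$, such that every $U\subseteq[B]$ with $|U|\ge\zeta B/Q$ is disjoint from fewer than $\delta B$ of the lists.*

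*Proof.* Choose all entries other than the first independently and uniformly. A fixed such $U$ is disjoint from a fixed collection of at least $\delta B$ lists with probability at most
$$(1-\zeta/Q)^{(L-1)\delta B}\le e^{-2B}.$$
There are at most $4^B$ choices of the set and the collection, and $4^Be^{-2B}<1$. ∎

The variables are $x=(u,v)$, with entries $u_{b,\sigma}$ and $v_{b,a}$ indexed by blocks $b\in[B]$, letters $\sigma\in[Q]$, and patterns $a\in[Q]^L$. There is one scenario for each pair $(b,\mathcal A)$, where $b\in[B]$ and $\mathcal A$ is a set of exactly $pQ^L$ patterns. Its constraints are
$$
u_{\ell_b(k),\sigma}\le\zeta^{-1/2}\sum_{a:\,a_k=\sigma}v_{b,a}\quad\text{for all }k\in[L],\ \sigma\in[Q], \tag{8a}
$$
$$
v_{b,a}\le0\quad\text{for all }a\notin\mathcal A. \tag{8b}
$$
This gives $N$ scenarios, each with $m=LQ+(1-p)Q^L$ rows. Since $N_0\ge Q^L$, we have $n=B(Q+Q^L)\le2N$.

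For a word $s\in[Q]^B$, let $a(b,s):=(s_{\ell_b(1)},\dots,s_{\ell_b(L)})$ be the pattern read by the $b$th list. Define $x^s=(u^s,v^s)\in X$ by
$$u^s_{b,s_b}:=B^{-1/2},\qquad v^s_{b,a(b,s)}:=(\zeta/B)^{1/2}\qquad\text{for }b\in[B],$$
with all other entries zero. This point satisfies (8a) with equality. It satisfies (8b) exactly when $a(b,s)\in\mathcal A$. Hence its reliability is $p$, and it is feasible for (P). Note that $\|u^s\|=1$ and $\|x^s\|^2=1+\zeta$.

The next lemma is the source of the integer part in (1).

**Lemma 15.** *If $x=(u,v)\in\mathbb R^n$ has reliability at least $q$, then $u$ has at most $(j+\zeta)B$ positive entries.*

*Proof.* Let $U$ be the set of blocks in which $u$ has more than $j$ positive entries. Consider an index $b$ with $\ell_b(k)\in U$ for some $k$.

If (8a) fails for this $b$, then no scenario $(b,\mathcal A)$ is satisfied. Otherwise, (8a) gives $j+1$ patterns $a$ with $v_{b,a}>0$. They are distinct because their $k$th letters differ. By (8b), a scenario $(b,\mathcal A)$ can be satisfied only if $\mathcal A$ contains all of them. The fraction of sets $\mathcal A$ that do so is
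$$\prod_{i=0}^j\frac{pQ^L-i}{Q^L-i}\le p^{j+1}.$$

If $|U|\ge\zeta B/Q$, then by Lemma 14 this bound applies to all but fewer than $\delta B$ indices $b$. The reliability of $x$ would then be less than $\delta+p^{j+1}=q$. Thus $|U|<\zeta B/Q$, and the number of positive entries is at most $jB+Q|U|\le(j+\zeta)B$. ∎

### 5.2. The objective.

Put
$$\beta:=\frac{\kappa-1}{1+\zeta},\qquad\lambda:=1+\beta\ge\frac\kappa{1+\zeta},\qquad e_s:=(u^s,0).$$
Define a reference function $\bar f$ and one objective for each word $s$ by
$$
\bar f(x):=-B^{-1/2}\sum_{b,\sigma}u_{b,\sigma}+\frac\lambda2\|x\|^2,\qquad f_s:=\bar f-\beta\,\omega_{e_s}.
$$
An evaluation outside $\Omega_{e_s}$ cannot distinguish $f_s$ from $\bar f$. The next lemma shows that any fixed point is unlikely to lie in this set.

**Lemma 16.** *If $s$ is uniform on $[Q]^B$, then for every $x\in\mathbb R^n$,*
$$\mathbb P[x\in\Omega_{e_s}]\le\exp\left(-\frac{\zeta^2B}{128R^2}\right).$$

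*Proof.* We may assume $\|x\|\le R$. The quantity $e_s^Tx=B^{-1/2}\sum_bu_{b,s_b}$ is a sum of independent terms. By the Cauchy–Schwarz inequality, its mean is at most $R/\sqrt Q\le\zeta/8$.

The $b$th term has absolute value at most $r_b:=B^{-1/2}\max_\sigma|u_{b,\sigma}|$, and $\sum_br_b^2\le R^2/B$. Hoeffding's inequality [10] states that such a sum exceeds its mean by at least $\epsilon>0$ with probability at most $\exp(-\epsilon^2/(2\sum_br_b^2))$. Take $\epsilon=\zeta/8$. ∎

*Proof of Theorem 12.* The family consists of the objectives $f_s$ with the constraints (8). Property (i) holds by construction. By Lemma 13(a), the eigenvalues of $\nabla^2f_s$ lie between $\lambda-\beta=1$ and $\lambda+\beta\zeta=\kappa$, which proves (ii).

The origin satisfies every scenario. Conversely, suppose that $x$ does. Each pattern is omitted by some $\mathcal A$, so (8b) gives $v\le0$. Then (8a) with $k=1$ gives $u\le0$. Since $f_s=\bar f$ near the origin, we have $\nabla f_s(0)^Tx\ge0$. Strong convexity now proves (iii).

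To prove (iv), note that $f_s(0)=0$. By Lemma 13(c),
$$
f_s(x^s)\le-1+\frac\lambda2(1+\zeta)-\beta\Big(\frac12-\zeta\Big)=-\frac12+\Big(\frac\lambda2+\beta\Big)\zeta .
$$
Every instance therefore has
$$
\Delta\ge\tfrac12(1-3\kappa\zeta). \tag{9}
$$

A positive entry of $u$ contributes at least $-1/(2\lambda B)$ to $\bar f$. Every other entry of $x$ contributes a nonnegative amount. If $x$ has reliability at least $q$ and $x\notin\Omega_{e_s}$, then Lemma 15, (7), and (9) give
$$
f_s(0)-f_s(x)=-\bar f(x)\le\frac{j+\zeta}{2\lambda}<\Big(\frac j\kappa+\tau\Big)\Delta .
$$
Hence every $(q,\,j/\kappa+\tau)$-solution lies in $\Omega_{e_s}$.

Fix the method's random choices and answer its evaluations using $\bar f$, stopping it if it requests more than $T$. The evaluated points and any output form a set of at most $T+1$ points that does not depend on $s$. If none lies in $\Omega_{e_s}$, then $f_s$ and $\bar f$ agree near each of them. The run on $f_s$ is then identical, and its output is not a $(q,\,j/\kappa+\tau)$-solution.

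By Lemma 16 and a union bound, the success probability is at most $(T+1)e^{-N/C}$, where $C:=128R^2N_0/\zeta^2$. Averaging over the method's random choices completes the proof. ∎

### 5.3. The exact trade-off.

Combining the two bounds gives the formula announced in §1.

**Corollary 17.** *Fix $\kappa\ge1$, a rational $p\in(0,1)$, and $q\in(0,p]$. Call $\theta\in[0,1]$ attainable if some method, using a number of evaluations polynomial in $(n,m,N)$, returns a $(q,\theta)$-solution with probability at least $1/2$ on every instance satisfying Assumption 1 with $M=pN$. Then the supremum of the attainable shares is given by (1).*

*Proof.* Let $j:=\lfloor\log q/\log p\rfloor\ge1$, so that $p^{j+1}<q\le p^j$. By Theorem 6, every share below $\min\{1,j/\kappa\}$ is attainable. If $j<\kappa$, Theorem 12 excludes every share above $j/\kappa$. ∎

For $q=p$, the best share is $1/\kappa$. In the setting of Proposition 3, the first CWZ step is therefore optimal in the worst case. No choice of Hessian approximations, penalty updates, trust regions, or restarts can raise its guarantee by a fixed amount using subexponentially many evaluations.

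Algorithm 2 is also optimal, up to its tolerance, at its own reliability level when $\alpha$ is rational and $\alpha<2/(j(j+1))$. In that case,
$$p^{j+1}\le1-(j+1)\alpha+\tbinom{j+1}2\alpha^2<1-j\alpha,$$
so Theorem 12 applies with $q=1-j\alpha$.

## 6. Summary and Extensions.

For convex data with Hessian variation at most $\kappa$ and a known point satisfying every scenario, we determined the share of the optimal improvement that polynomially many evaluations can guarantee. Each additional factor $p$ of lost reliability buys a further share $1/\kappa$, until the share reaches one at reliability $p^{\lceil\kappa\rceil}$. Between consecutive powers of $p$, nothing is gained in the worst case. Since the lower bound allows unlimited computation, faster solvers for cardinality-constrained subproblems cannot overcome it.

Two questions remain open. Our example uses joint constraints whose number of rows is independent of $N$ but large, and its constant $C$ is also large. The exact trade-off for $m=1$ at fixed $p$ may be different. It would also be useful to know whether the guarantee of Theorem 6, with unrelated matrices $A_g$ and reliability $p^j$, can be attained by a method as simple as Algorithm 2.
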